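# A Computational Threshold for Identification of Nonlinearities in Wiener Systems With Exponentially Fading Memory, Assuming Hardness of LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate a locally Lipschitz, possibly noninvertible nonlinearity of a Wiener system at a given point from one record of length $N$. The unknown impulse response has a known exponential envelope. The input is bounded and i.i.d., with an unknown bounded and locally positive density. The noise has exponential tails and may be weakly correlated. Let $\Lambda_N=\sqrt{\log N\log\log N}$. We give an algorithm that uses $N^{1+o(1)}$ operations and has mean square error $O(N^{-2/3})$, the rate for a memoryless system, whenever the nonlinearity varies by at least $e^{-c\Lambda_N}$ near the point. On the remaining systems its error is $O(e^{-2c\Lambda_N})$. If the learning with errors (LWE) problem requires exponential time, no polynomial-time method can replace $\Lambda_N$ by a function of larger order, either in the threshold or in the worst-case error. An exhaustive search nevertheless attains a polynomial worst-case rate. We also find the exact error exponent of the censored sample mean and prove it optimal among estimates linear in the outputs.

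**Index Terms**—Computational complexity, learning with errors, nonparametric identification, rate of convergence, Wiener system.

## I. INTRODUCTION

THIS PAPER asks how accurately the nonlinearity of a Wiener system can be recovered by a computationally feasible method. The input need not be Gaussian, the characteristic need not be invertible, and the impulse response may be infinite (*IIR*) rather than finite (*FIR*).

Early methods relied on Gaussian excitation together with a polynomial [2] or invertible [10] characteristic. These restrictions were removed in [20], [22], and [11]; see also [21]. Mzyk's censored sample mean [20] averages the outputs whose recent inputs are close to $(x,0,0,\ldots)$. For a Lipschitz characteristic and memory length $S$, its mean square error (MSE) is $O(N^{-2/(S+3)})$. For *IIR* dynamics, [20] gives consistency without a rate. It is natural to ask whether the loss caused by memory belongs to the method or to the problem.

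The theory of single-index regression suggests that the loss is avoidable. For two regressors, an unknown direction costs only a logarithmic factor in the pointwise risk [16]. However, the search over directions becomes expensive as the memory grows. Computational lower bounds are known for independent Gaussian regressors of high dimension, in restricted models of computation [7] and under lattice assumptions [6], [12], [24]. They do not cover Wiener systems, where only logarithmically many lags matter and successive regressors are shifts of one another.

Let $\Delta$ be the oscillation of the characteristic near the estimation point, and put
$$\Lambda_N=\sqrt{\log N\,\log\log N}.$$
Under Assumptions A1)–A4) below, we prove the following.

1) A nearly linear-time algorithm has MSE $O(N^{-2/3})$ uniformly over $\Delta\ge e^{-c\Lambda_N}$. On these systems it also recovers the whole impulse response with error $N^{-1/2+o(1)}$.

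2) If LWE is exponentially hard, then for every polynomial-time method there is a constant $C$ such that the method cannot guarantee even MSE $e^{-C\Lambda_N}$ over $\Delta\ge e^{-C\Lambda_N}$.

3) The best worst-case MSE over the whole class depends on the kind of estimate allowed. In the table, $\eta$ is the decay factor of the impulse response.

| Estimates allowed | Best worst-case MSE |
|---|---|
| Linear in the outputs | $\exp\big(-(1+o(1))\sqrt{8\log(1/\eta)\log N}\big)$ |
| Polynomial time | $\exp(-\Theta(\Lambda_N))$, with the lower bound under exponential hardness of LWE and for infinitely many $N$ |
| Time $\exp(O(\log^2N))$ | $O(N^{-c})$ |

To our knowledge, neither a computational lower bound of this kind nor an algorithm matching it was previously known.

Several tools are borrowed. The algorithm uses average derivatives [13] and the elimination method of Blum, Kalai, and Wasserman [3], with a final Fourier step as in [17]. Such elimination was applied to finding large Fourier coefficients in [9]. The lower bound uses sinusoidal characteristics as in [24], a variant of the modulus–dimension exchange of [4], and rejection sampling, which is common in average-case reductions [5]. Its main new ingredient is the simulation of a complete trajectory, with overlapping regressors and Gaussian output noise, from unstructured LWE samples.

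## II. STATEMENT OF THE PROBLEM

The system is
$$y_k=\mu(x_k)+z_k,\qquad x_k=\sum_{j=0}^{\infty}\lambda_ju_{k-j}. \tag{1}$$
We observe $\{(u_k,y_k)\}_{k=1}^N$ and estimate $\mu(x)$ at a fixed point $x$. The positive constants in the following assumptions are known.

**A1)** The inputs are i.i.d. and $|u_k|\le u_{\max}$. Their unknown density satisfies $\vartheta\le\vartheta_{\max}$ everywhere, and $\vartheta\ge\vartheta_{\min}$ within distance $5\rho$ of $0$ and of $x$.

**A2)** $\lambda_0=1$ and $|\lambda_j|\le\zeta\eta^j$ for $j\ge1$, where $\eta<1$.

**A3)** The function $\mu$ is Borel. On $[x-5\rho,x+5\rho]$ it is bounded by $L$ and Lipschitz with constant $L$.

**A4)** The noise has zero mean and is independent of the input. Moreover, $Ee^{|z_k|/\sigma}\le3$, and $E(\sum a_kz_k)^2\le\sigma^2\sum a_k^2$ for all finite real sequences $\{a_k\}$.

Let $\mathcal W$ be the class of these systems, assumed nonempty, and define
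$$\Delta=\max_{|t-x|\le\rho}\mu(t)-\min_{|t-x|\le\rho}\mu(t).$$
The normalization $\lambda_0=1$ fixes the scale, as in [20]. No smoothness of $\vartheta$ is required, and $\mu$ is arbitrary away from $x$. For stationary noise, the last condition in A4) says that the spectral density is bounded. White $\mathcal N(0,\sigma^2)$ noise satisfies A4).

We write $e(t)=\exp(2\pi\mathrm it)$ and $\gamma=\log(1/\eta)$. The letters $c,C$ denote positive constants that may change from line to line. They are uniform over $\mathcal W$, as is the meaning of "$N$ large." A *polynomial-time estimate* is a classical randomized algorithm that reads binary digits of the data and stops in time $N^{O(1)}$. In computational statements, $x$ and the constants above are taken rational.

## III. BACKGROUND OF THE APPROACH

The estimate of [20] needs many lags to be very small at once, which rarely happens. We instead censor the lags on a fixed scale, learn the filter from the retained data, and then censor finely in one direction only.

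Let $D\ge\log\log N$ be a parameter, so that $e^{-D}$ is the smallest oscillation we try to detect. For a constant $K$ fixed in Lemma 2, put
$$R=e^{KD},\qquad d=\lceil3KD/\gamma\rceil,\qquad S=\lceil3\log N/\gamma\rceil .$$
Our choices of $D$ will give $d\le S$. Let $\rho_0=8\rho$, and for $i\ge1$ let
$$\rho_i=\rho_*=\frac{\rho}{8(1+\sum_{j\ge1}\zeta\eta^j)}.$$
The normalized coordinates of the window $(u_k,\ldots,u_{k-S})$ are
$$v_0=(u_k-x)/\rho_0,\qquad v_i=u_{k-i}/\rho_i\quad(i\ge1).$$
If $|v_i|\le1/2$ for all $i<d$ and $N$ is large, then $|x_k-x|\le5\rho$. The same holds when the filter is truncated after lag $S$.

Fix a piecewise polynomial $C^2$ probability density $\psi$, supported in $[-1/3,1/3]$ and equal to a positive constant on $[-1/4,1/4]$. For $1\le j\le S$ let $J_j=\{0,\ldots,d-1\}\cup\{j\}$. For $l\in\mathbb Z^d$ and $v\in[-1/2,1/2]^{J_j}$ define
$$W_{j,l}(v)=e\Big(-\sum_{i<d}l_iv_i\Big)\prod_{i\in J_j}\psi(v_i),$$
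$$F_j(v)=E\,\mu\Big(x+\sum_{i\in J_j}\lambda_i\rho_iv_i+\sum_{i\le S,\ i\notin J_j}\lambda_iu_{-i}\Big),$$
$$A_{j,i}(l)=-\frac1{\rho_i}\int F_j(v)\,\partial_iW_{j,l}(v)\,dv,\qquad i\in\{0,j\}. \tag{2}$$
The function $F_j$ is Lipschitz and depends on $v$ only through $\sum\lambda_i\rho_iv_i$. Integration by parts therefore gives
$$A_{j,j}(l)=\lambda_jA_{j,0}(l). \tag{3}$$
Adding a constant to $F_j$ does not change (2).

It thus suffices to find one frequency $l$ at which $A_{j,0}(l)$ is not too small. If $\Delta\ge e^{-D}$, such a frequency exists with $|l|_\infty\le R$ (Lemma 2). There are $\exp(\Theta(D^2))$ candidates, and searching among them is the computational difficulty.

## IV. IDENTIFICATION ALGORITHM

### A. The Algorithm

Divide the record into three equal parts, up to rounding. Inside the second part choose $T=\lfloor N/(4S+4)\rfloor$ disjoint windows. Let $M$ be the largest power of two not exceeding $\sqrt N$. For constants $K_1,K_2$ fixed in Appendix B, let $M_1$ be the power of two in $[e^{K_2D},2e^{K_2D})$, and put
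$$r=\lceil\tfrac14\log_2\log N\rceil,\qquad \tau=\exp(-2^rK_1D).$$

**Step 0 (weights).** Divide the input interval corresponding to $v_i\in[-1/2,1/2)$ into $M$ equal cells. There are only two such intervals, one for $i=0$ and one for $i\ge1$. On a cell with relative frequency $\hat p>0$ in the first part of the record, set $w_i=1/(M\hat p)$. Elsewhere set $w_i=0$.

**Step 1 (frequency search).** Draw $\lfloor N^{1/5}\rfloor$ of the $T$ windows at random without replacement. Retain each with probability $\prod_{i<d}\big(w_i(u_{k-i})/\max w_i\big)$, and use the first $t_0=\lfloor N^{1/6}\rfloor$ retained windows. Let $\Psi(v)=\prod_{i<d}\psi(v_i)$. For each $\Phi\in\{\Psi,\partial_0\Psi\}$ form the pairs
$$a=(\lfloor M_1v_i\rfloor)_{i<d}\in\mathbb Z_{M_1}^d,\qquad Y=\frac{y_k\Phi(v)}{(L+2\sigma\log N)\|\Phi\|_\infty}. \tag{4}$$
Split the $d$ coordinates into $r$ groups of size at most $\lceil d/r\rceil$.

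To *eliminate* a group from $t$ pairs, sort them into buckets by the value of $a$ on that group, keeping their order. Then repeat the following $\lfloor t/8\rfloor$ times. Choose a uniformly random bucket label, take the next two unused pairs $(a,Y)$ and $(\tilde a,\tilde Y)$ with that label, and output $(a-\tilde a,Y\tilde Y)$ with the group deleted.

For each group, start from (4) and eliminate the other $r-1$ groups. Compute the sample mean of $Ye(-l\cdot a/M_1)$ for every frequency $l$ of the remaining group. Keep the $\lceil4/\tau^2\rceil$ frequencies with the largest moduli.

Let $\mathcal L$ consist of all $l\in\mathbb Z^d$ with $|l|_\infty\le R$ such that, for one choice of $\Phi$, the restriction of $l \bmod M_1$ to every group was kept. A run that lacks enough data keeps no frequencies.

**Step 2 (impulse response).** For $l\in\mathcal L$, $1\le j\le S$, and $i\in\{0,j\}$, compute over the $T$ windows
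$$\hat A_{j,i}(l)=-\frac1{T\rho_i}\sum_ky_k\,\partial_iW_{j,l}(v^{(k)})\prod_{m\in J_j}w_m(u_{k-m}), \tag{5}$$
where $v^{(k)}$ is the normalized window at time $k$. For each $j$ choose $l\in\mathcal L$ maximizing $|\hat A_{j,0}(l)|$. Let $\hat\lambda_j$ be the projection of $\operatorname{Re}\big(\hat A_{j,j}(l)/\hat A_{j,0}(l)\big)$ onto $[-\zeta\eta^j,\zeta\eta^j]$, or zero if this is undefined. Put $\hat\lambda_0=1$ and $\hat\lambda_j=0$ for $j>S$.

**Step 3 (censored mean).** Let $h=N^{-1/3}$. Fix a constant $j_0$ with $u_{\max}\sum_{j>j_0}\zeta\eta^j\le\rho/8$. Among all windows contained in the third part of the record, select those satisfying
$$\Big|\sum_{j=0}^S\hat\lambda_ju_{k-j}-x\Big|\le h,\qquad \max_{1\le j\le j_0}|u_{k-j}|\le\rho_*. \tag{6}$$
The estimate $\hat\mu_N(x)$ is the mean of the selected outputs, projected onto $[-L,L]$. It is zero if none is selected.

### B. Limit Properties

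**Theorem 1:** There are constants $c_0,c_1,C>0$ such that the following holds for large $N$ and all systems in $\mathcal W$.

(a) With $D=c_0\Lambda_N$, the algorithm uses $N^{1+o(1)}$ arithmetic operations and
$$E[\hat\mu_N(x)-\mu(x)]^2\le CN^{-2/3}+2\Delta^2\,\mathbf 1\{\Delta<e^{-D}\}. \tag{7}$$
If $\Delta\ge e^{-D}$, then with probability at least $1-C/N$,
$$\sum_{j\ge0}|\hat\lambda_j-\lambda_j|\le e^{CD}N^{-1/2}. \tag{8}$$

(b) Take $D=c_1\log N$, and replace Step 1 by $\mathcal L=\{l:|l|_\infty\le R\}$. Then the same two error bounds hold, and the cost is $\exp(O(\log^2N))$.

(The proof is in Appendix B.)

For a fixed system, the last term of (7) eventually vanishes. Hence every fixed system in $\mathcal W$ is identified at the rate $N^{-2/3}$ in nearly linear time. This is the minimax rate for Lipschitz regression without dynamics [25].

Over the whole class, part (a) gives $O(e^{-2c_0\Lambda_N})$, while part (b) gives a power of $N$. We show next that this difference cannot be removed if LWE is hard.

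## V. LOWER BOUNDS

### A. Polynomial-Time Estimates

Let $q=q(n)\le n^{O(1)}$ be an integer, and let $\chi$ be a distribution on the integers in $[-B,B]$, where $B\ge1$ is an integer. Call these parameters *admissible* if they are computable in polynomial time and $8nB\le q$.

In the LWE problem [23], in the normal form of [1], a secret $s\sim\chi^n$ is drawn once. An oracle returns independent pairs $(a,b)$, with $a$ uniform on $\mathbb Z_q^n$. The *LWE oracle* has $b=a\cdot s+\varepsilon \bmod q$, where $\varepsilon\sim\chi$. The *uniform oracle* has $b$ uniform and independent of $a$. An algorithm *solves LWE* if it distinguishes the two with advantage at least $1/5$ for all large $n$.

**H)** For some admissible parameters and some $\kappa>0$, no classical randomized algorithm solves LWE in time $2^{\kappa n}$.

This is the usual hypothesis of exponential hardness, and it is unproved. A natural candidate is a discrete Gaussian $\chi$ of width $n$, truncated at $B=n^2$, with a prime $q\in[8n^3,16n^3]$. This lies in the regime of the worst-case reduction of [23], where the known methods take time $2^{\Theta(n)}$ [14]. Subexponential algorithms are known in small-secret and small-error regimes [15], [18].

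Fix a density $\vartheta$ that satisfies A1), is piecewise Lipschitz, and is computable in polynomial time. A uniform density is an example.

**Theorem 2:** Fix admissible parameters and integers $\beta,\alpha\ge1$. There is an integer $\Omega=\exp(\Theta(\sqrt{n\log n}))$ with the following property. Put $A=\Omega^{-\beta-1}$ and
$$\mu_\varsigma(t)=\varsigma\,\sigma A\cos\big(2\pi\Omega(t-x)\big),\qquad\varsigma\in\{-1,1\}. \tag{9}$$
Given $\varsigma$, a length $N$ with $n\le N\le2^n$, and an oracle, one can generate a record of length $N$, to $N^\alpha$ digits, in time $N^{O(1)}\exp(O(\sqrt{n\log n}))$. Up to $o(1)$ in total variation, its law is as follows.

(i) With the LWE oracle, it is the law of a record of (1) with input density $\vartheta$, white $\mathcal N(0,\sigma^2)$ noise, and characteristic $\mu_\varsigma$. The filter depends only on $s$ and satisfies A2).

(ii) With the uniform oracle, it does not depend on $\varsigma$.

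(The proof is in Appendix C.)

For large $n$ these systems belong to $\mathcal W$. They have $\Delta=2\sigma A$, and the first $\beta$ derivatives of $\mu_\varsigma$ are uniformly small.

**Theorem 3:**

(a) If a polynomial-time estimate has worst-case MSE $O(N^{-c})$ on $\mathcal W$ for some $c>0$, then LWE with any admissible parameters can be solved in time $\exp(O(\sqrt{n\log n}))$.

(b) Assume H). For every $\alpha$ there is a constant $C_1$ such that every estimate running in time $N^\alpha$ satisfies
$$\sup_{\mathcal W:\ \Delta\ge e^{-C_1\Lambda_N}}E[\hat\mu_N(x)-\mu(x)]^2>e^{-C_1\Lambda_N} \tag{10}$$
for infinitely many $N$.

Both statements remain true if the estimate only has to work for the known density $\vartheta$, white Gaussian noise, and characteristics with $\beta$ bounded derivatives.

(The proof is in Appendix D.)

Under H), Theorems 1 and 3 locate the threshold up to a constant factor in $\log(1/\Delta)$. Uniformly over $\Delta\ge e^{-c_0\Lambda_N}$, the memoryless rate is attainable in nearly linear time. Uniformly over $\Delta\ge e^{-C_1\Lambda_N}$, no power of $N$ is attainable in time $N^\alpha$, although Theorem 1(b) still gives $N^{-2/3}$ there.

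### B. Linear Estimates

Call an estimate *linear* if it equals $\sum_kG_ky_k$, where the weights $G_k$ are arbitrary measurable functions of the inputs. This includes the censored sample mean and kernel estimates whose bandwidths do not depend on the outputs. The next result needs no hardness assumption.

**Theorem 4:** For large $N$, every linear estimate has worst-case MSE at least $c\exp(-\sqrt{8\gamma\log N})$ on $\mathcal W$. Conversely, let $0<\epsilon<1$ and $h=\exp(-(1-\epsilon)\sqrt{2\gamma\log N})$. The censored sample mean of [20] with the selection rule
$$|u_k-x|+\zeta\sum_{j=1}^{S'}\eta^j|u_{k-j}|\le h,\qquad S'=\lfloor\gamma^{-1}\log(1/h)\rfloor, \tag{11}$$
has worst-case MSE $O\big(\exp(-(1-\epsilon)\sqrt{8\gamma\log N})\big)$.

(The proof is in Appendix E.)

## VI. CONCLUSION

Under A1)–A4), infinite memory does not change the rate at which a fixed characteristic can be identified. It changes the record length from which an efficient method can guarantee that rate. For oscillation $\Delta$, exhaustive search needs a record of length polynomial in $1/\Delta$. Our fast algorithm needs length
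$$\exp\big(O(\log^2(1/\Delta)/\log\log(1/\Delta))\big),$$
and under H) the order of this exponent is optimal for polynomial-time methods.

The results are asymptotic. The constants $c_0$ and $C_1$ are not matched, and we make no claim about moderate sample sizes.

## APPENDIX

### A. Technical Lemmas

Given the weights, let $\nu_i$ be the measure on $[-1/2,1/2)$ defined by $\nu_i(\cdot)=E[w_i(u)\mathbf 1\{v_i\in\cdot\}]$, where $u$ is a fresh input and $v_i$ is its normalized value.

**Lemma 1:** With probability at least $1-1/N$, the following hold for all $i$. The weights satisfy $w_i\le C$. Each cell has $\nu_i$-mass $(1+O(N^{-1/4}\log N))/M$. The distribution function of $\nu_i$ is within $CN^{-1/2}\log N$ of the uniform one.

*Proof:* Each cell has probability $p\in[c/M,C/M]$ and mass $p/(M\hat p)$. By Bernstein's inequality, $|\hat p/p-1|\le C\sqrt{M\log N/N}$ for all cells, with probability at least $1-1/(2N)$. This proves the first two claims and gives
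$$p/\hat p=1-(\hat p/p-1)+O(M\log N/N).$$
The sum of $M^{-1}(\hat p/p-1)$ over an initial segment of cells is a centered sample mean of variables bounded by $C$. By Hoeffding's inequality, all these sums are $O(\sqrt{\log N/N})$ with probability at least $1-1/(2N)$. An incomplete cell contributes $O(1/M)$. ∎

**Lemma 2:** The constant $K$ can be chosen so that, if $N$ is large and $\Delta\ge e^{-D}$, some $l^*\in\mathbb Z^d$ satisfies $|l^*|_\infty\le R$ and $|A_{j,0}(l^*)|\ge1/R$ for all $1\le j\le S$.

*Proof:* The constants in this proof do not depend on $K$ or $d$. Let $v_0,\ldots,v_{d-1}$ be independent with density $\psi$. Put
$$\xi=\sum_{i<d}\lambda_i\rho_iv_i,\qquad A^\circ(l)=E[\mu'(x+\xi)e(-l\cdot v)].$$
Since $|\xi-8\rho v_0|\le\rho$, the density of $\xi$ is bounded by $C$ and equals $\psi(0)/(8\rho)$ on $[-\rho,\rho]$. Let $I\subset[-\rho,\rho]$ join a minimum point and a maximum point of $\mu(x+\cdot)$. Then
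$$|E\,\mu'(x+\xi)\mathbf 1_I(\xi)|=\psi(0)\Delta/(8\rho)\ge ce^{-D}.$$

Take a probability density with finite first moment whose Fourier transform is supported in $[-1,1]$. Rescale it to width $1/U$, and let $\phi$ be its convolution with $\mathbf 1_I$. Then $\|\phi-\mathbf 1_I\|_{L^1}\le C/U$. For $U=Ce^D$ with $C$ large, it follows that $|E\mu'(x+\xi)\phi(\xi)|\ge ce^{-D}$. The transform $\hat\phi$ is bounded by $2\rho$ and supported in $[-U,U]$. By Fourier inversion, some $|\omega|\le U$ satisfies
$$|E\,\mu'(x+\xi)e(-\omega\xi)|\ge ce^{-2D}. \tag{12}$$

We now pass to integer frequencies. Write $\omega\lambda_i\rho_i=n_i+\theta_i$, where $n_i$ is a nearest integer. Then $|\theta_i|\le\min(1,CU\eta^i)$, so $\sum_i|\theta_i|\le CD$.

Let $\phi_1$ be smooth, equal to one on $[-1/3,1/3]$, and supported in $(-1/2,1/2)$. Extend
$$g_i(t)=1+\phi_1(t)\big(e(-\theta_it)-1\big)$$
periodically. The norm $\|g\|_*=\sum_l(1+|l|_\infty)|\hat g(l)|$ is submultiplicative, and $\|g_i\|_*\le1+C|\theta_i|$. On the support of $v$ we therefore have
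$$e(-\omega\xi)=\prod_{i<d}e(-n_iv_i)g_i(v_i)=\sum_lb_l\,e(-l\cdot v),\qquad\sum_l(1+|l|_\infty)|b_l|\le e^{CD}.$$
Suppose that $|A^\circ(l)|<2/R$ whenever $|l|_\infty\le R$. Since $|A^\circ|\le L$ everywhere, the left side of (12) is then at most $(L+2)e^{CD}/R$. For large $K$ this contradicts (12). Hence $|A^\circ(l^*)|\ge2/R$ for some $|l^*|_\infty\le R$.

Finally, $A^\circ(l)$ is given by (2) with $i=0$ and with $F_j$ replaced by $\mu(x+\xi)$. These two functions differ by at most $C\eta^d\le CR^{-3}$. Since $\int|\partial_0W_{j,l^*}|\le CR$, we get $|A_{j,0}(l^*)-A^\circ(l^*)|\le CR^{-2}\le1/R$. ∎

### B. Proof of Theorem 1

In parts 1–3, assume $\Delta\ge e^{-D}$, and condition on the whole noise sequence and on the inputs in the first part of the record. Outside an event of probability $C/N$, the conclusions of Lemma 1 hold and $\max_{k\le N}|z_k|\le2\sigma\log N$. Assume both.

Let $\bar z$ be the mean of the noise values at the $T$ windows. Let $\tilde y_k$ be the output obtained by truncating the filter after lag $S$. Every output with nonzero weight in Steps 1 and 2 satisfies $|y_k-\tilde y_k|\le CN^{-3}$. Since $D\ge\log\log N$, powers of $\log N$ can be absorbed into $e^{CD}$.

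*1) The pairs (4).* Use $\tilde y_k$ for the moment. The drawn input windows are i.i.d. Their noise values form an independent sample without replacement from $T$ numbers. Since $N^{2/5}/T\to0$, any event has at most twice the probability it would have if these values were sampled with replacement.

In the latter experiment, the retained observations are i.i.d., and the coordinates $v_i$, $i<d$, are independent with laws proportional to $\nu_i$. The retention probability is at least $e^{-CD}=N^{-o(1)}$. Hence $t_0$ observations are retained with probability at least $1-1/N$.

Define the *ideal law* by changing the probability of each of the $M$ cells to exactly $1/M$, keeping the distributions within cells. By Lemma 1, the density of $t_0$ retained observations with respect to the ideal law is at most
$$(1+CN^{-1/4}\log N)^{dt_0}\le2.$$
It therefore suffices to bound failure probabilities under the ideal law.

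Under that law, $a$ is uniform because $M_1$ divides $M$, and $E[\tilde y\mid v]=F_1(v)+\bar z$. We have
$$\partial_0W_{1,l}=(\partial_0\Psi-2\pi\mathrm il_0\Psi)e(-l\cdot v).$$
By Lemma 2 and the invariance of (2) under adding constants, one choice of $\Phi$ gives
$$\Big|\int(F_1+\bar z)\,\Phi\,e(-l^*\cdot v)\,dv\Big|\ge cR^{-2}.$$
The integrand has Lipschitz constant at most $e^{CD}$. Replacing Lebesgue measure by the ideal law, and $v$ by $a/M_1$ in the exponential, changes the integral by at most $e^{CD}/M_1$. Choose $K_2$ so large that this is at most $cR^{-2}/2$ and $M_1>2R+1$. The denominator in (4) is at most $e^{CD}$. Hence, for a suitable $K_1$,
$$|E\,Ye(-l^*\cdot a/M_1)|\ge e^{-K_1D},\qquad|Y|\le1. \tag{13}$$

*2) Elimination.* The number of buckets is at most
$$M_1^{\lceil d/r\rceil}\le e^{CD^2/r}\le N^{1/10},$$
provided $D=c_0\Lambda_N$ and $c_0$ is small. Since $8^r$ is polylogarithmic in $N$, each stage has at least $N^{1/7}$ pairs.

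Suppose a stage starts with i.i.d. pairs whose first components are uniform. Extend them to an infinite i.i.d. sequence. The buckets then become independent infinite queues, and the outputs are exactly i.i.d., again with uniform first components. The finite procedure agrees with this one unless a bucket runs out. The mean supply of a bucket is at least $N^{3/70}$, and its mean demand is at most a quarter of its mean supply. By Chernoff's bound, the probability that any bucket runs out in any run is at most $\exp(-N^c)$.

Write $a=(a',a'')$ and $l=(l',l'')$, where the first components belong to the eliminated group. The new Fourier coefficient at $l''$ is
$$E\,\big|E[Ye(-l''\cdot a''/M_1)\mid a']\big|^2\ \ge\ |E\,Ye(-l\cdot a/M_1)|^2,$$
by the Cauchy–Schwarz inequality. By (13), after $r-1$ eliminations the restriction of $l^*$ has a coefficient of modulus at least $\tau=N^{-o(1)}$.

By Hoeffding's inequality, all final sample coefficients are within $\tau/8$ of their means, with probability at least $1-1/N$. Restoring $y_k$ leaves the pairing unchanged and alters these coefficients by at most $C2^rN^{-3}\le\tau/8$.

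The restriction of $l^*$ thus has sample modulus at least $3\tau/4$. Every frequency with such a sample modulus has true modulus at least $\tau/2$. By Parseval's identity there are at most $4/\tau^2$ of them. So the restriction of $l^*$ is kept in every group, and $l^*\in\mathcal L$ with probability at least $1-C/N$. In case (b), $l^*\in\mathcal L$ by definition.

*3) The filter.* With $\tilde y_k$ in (5), the summands are conditionally independent and bounded by $e^{CD}$. Their average expectation is
$$-\rho_i^{-1}\int(F_j+\bar z)\,\partial_iW_{j,l}\,\prod_{m\in J_j}d\nu_m .$$
The integrand vanishes on the boundary and has Lipschitz constant at most $e^{CD}$. Replace the measures $\nu_m$ by Lebesgue measure one at a time. Integration by parts and Lemma 1 bound the total change by $e^{CD}N^{-1/2}$. The resulting integral is $A_{j,i}(l)$.

There are at most $\exp(C\log^2N)$ triples $(j,i,l)$ with $|l|_\infty\le R$. Hoeffding's inequality and a union bound give, with probability at least $1-1/N$,
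$$|\hat A_{j,i}(l)-A_{j,i}(l)|\le\delta:=e^{CD}N^{-1/2}$$
for all of them, including the truncation error. Because this bound is uniform in $l$, the dependence of $\mathcal L$ on the data is harmless.

We have $\delta\le1/(2R)$ in case (a), and also in case (b) if $c_1$ is small. Since $l^*\in\mathcal L$, the frequency chosen in Step 2 satisfies $|\hat A_{j,0}|\ge1/(2R)$. By (3), $|\hat A_{j,j}-\lambda_j\hat A_{j,0}|\le C\delta$. Hence $|\hat\lambda_j-\lambda_j|\le CR\delta$. Summing over $j\le S$ and adding the tail proves (8). Decrease $c_1$, if necessary, so that the right side of (8) is at most $h$.

*4) The censored mean.* Now let $\Delta$ be arbitrary. The second condition in (6) bounds both $|\sum_{j\ge1}\lambda_ju_{k-j}|$ and $|\sum_{j\ge1}\hat\lambda_ju_{k-j}|$ by $\rho/4$. Every selected time therefore has $|x_k-x|\le h+\rho/2\le\rho$, and
$$|\mu(x_k)-\mu(x)|\le\min\{\Delta,\ L(h+u_{\max}\|\hat\lambda-\lambda\|_1)\}. \tag{14}$$

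Condition on the noise, the random choices of the algorithm, and all inputs preceding the third part. This fixes $\hat\lambda$. The indicators $I_k$ of (6) are then $S$-dependent, with a common mean in $[ch,Ch]$ by A1). Given all earlier inputs, $I_k=1$ has probability at most $2h\vartheta_{\max}$. So off-diagonal covariances are $O(h^2)$, and the covariance matrix has norm at most $Ch+CSh^2\le Ch$.

By Chebyshev's inequality, $\sum I_k\ge cNh$ except with probability $C/(Nh)$. By A4), after removing the conditioning,
$$E\Big(\sum I_kz_k\Big)^2\le Ch^2E\Big(\sum z_k\Big)^2+Ch\,E\sum z_k^2\le CNh.$$
The projection bounds the error by $2L$ on the exceptional event and never increases it. The MSE is therefore at most $C/(Nh)$ plus twice the expected square of the right side of (14). Use (8) if $\Delta\ge e^{-D}$, and the bound $\Delta$ otherwise. This proves (7).

*5) Cost.* In case (a), always $|\mathcal L|\le2\lceil4/\tau^2\rceil^r=\exp(O(r2^rD))=N^{o(1)}$. Step 1 takes $o(N)$ operations, Step 2 takes $N^{1+o(1)}$, and Steps 0 and 3 take $O(N\log N)$. In case (b), $|\mathcal L|=\exp(O(\log^2N))$.

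Polynomially many digits suffice. Cell assignments, retention, and (6) compare variables having bounded densities with thresholds, and the other steps tolerate small numerical errors. ∎

### C. Proof of Theorem 2

Notation is local to this appendix. By scaling the outputs, take $\sigma=1$. Put
$$m=\lceil\sqrt{n/\log n}\,\rceil,\quad d=\lceil\sqrt{n\log n}\,\rceil,\quad Q=\lfloor q/2\rfloor,\quad\Omega=\Big\lceil\frac{Q^m}{\min(1,\zeta)\eta^d}\Big\rceil .$$
For large $n$ we have $n\le md\le2n$. Pad $s$ with zeros and each $a$ with fresh uniform entries. Index both by $(j,i)$, where $1\le j\le d$ and $0\le i<m$. Define
$$\omega_0=\Omega,\qquad\omega_j=\sum_{i<m}s_{ji}Q^i,\qquad\lambda_j=\omega_j/\Omega\quad(0\le j\le d),$$
and $\lambda_j=0$ for $j>d$. Since $|\omega_j|\le Q^m$ for $j\ge1$, this filter satisfies A2). Note that $A$ decreases faster than every power of $n$.

*1) One continuous sample.* From one oracle call we generate $v$, uniform on $[0,1)^{d+1}$, and a complex number $Z$ with $|Z|\le4$, such that
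$$E[Z\mid v]=\begin{cases}e(\omega\cdot v),&\text{LWE oracle},\\0,&\text{uniform oracle}.\end{cases} \tag{15}$$

We use de la Vallée Poussin kernels and Riesz products [26]. Let $f_P(t)=\sum_{|l|<P}(P-|l|)e(lt)$. This is $P$ times the Fejér kernel, so it is nonnegative. Put
$$V=\frac{f_Q-f_B}{Q-B},\qquad V^+=\frac{f_Q+f_B}{Q+B}.$$
Then $|V|\le\frac{Q+B}{Q-B}V^+$, and $\hat V(l)=1$ for $|l|\le B$. Both kernels have degree below $Q$, and $Q+B\le q$. Hence, for real $t$ and integers $|l|\le B$,
$$\frac1q\sum_{a\in\mathbb Z_q}V^+\Big(\frac aq-t\Big)=1,\qquad\frac1q\sum_{a\in\mathbb Z_q}V\Big(\frac aq-t\Big)e\Big(\frac{la}q\Big)=e(lt). \tag{16}$$

Given $(a,b)$, draw $v_1,\ldots,v_d$ independently with densities
$$v_j\mapsto\prod_{i<m}V^+(a_{ji}/q-Q^iv_j). \tag{17}$$
Each product integrates to one, because $\sum_il_iQ^i=0$ with all $|l_i|<Q$ forces every $l_i$ to vanish. Each is bounded by $Q^m$, so rejection sampling takes $\exp(O(\sqrt{n\log n}))$ trials on average. Draw $v_0$ uniformly and set
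$$Z=\frac{e(\Omega v_0+b/q)}{E\,e(\varepsilon/q)}\prod_{j,i}\frac{V}{V^+}(a_{ji}/q-Q^iv_j),$$
with $0/0=0$. Since $Q\ge4nB$, for large $n$ the product has modulus at most $3$ and the denominator has modulus at least $3/4$.

By the first identity in (16), $v$ is uniform. Given $v$, the entries $a_{ji}$ are independent with probabilities $q^{-1}V^+(a_{ji}/q-Q^iv_j)$. The second identity now gives (15) for the LWE oracle. For the uniform oracle, $e(b/q)$ is independent of $(a,v)$ and has mean zero.

*2) One character of overlapping windows.* Let $\mathcal C$ be a finite set of times, and let $c\in\mathbb Z^{\mathcal C}$. We generate inputs $u$ on the time interval $[\min\mathcal C-d,\max\mathcal C]$, i.i.d. with density $\vartheta$, and a number $Z'$ with $|Z'|\le4$, such that
$$E[Z'\mid u]=\begin{cases}e\big(\Omega\sum_kc_k(x_k-x)\big),&\text{LWE oracle},\\\mathbf 1\{c=0\},&\text{uniform oracle}.\end{cases} \tag{18}$$

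If $c=0$, draw $u$ directly and put $Z'=1$. Otherwise let $k^*$ be the latest time with $c_{k^*}\ne0$. Draw all inputs other than $u_{k^*-d},\ldots,u_{k^*}$ from $\vartheta$, and obtain $(v,Z)$ from part 1. Consider the congruences
$$\sum_kc_ku_{k-j}\equiv v_j\pmod1,\qquad j=d,d-1,\ldots,0. \tag{19}$$
The $j$th congruence contains $u_{k^*-j}$ with coefficient $c_{k^*}$, and otherwise only earlier inputs.

Fix an integer $U\ge u_{\max}$. In the order shown, choose $u_{k^*-j}$ uniformly among the $2U|c_{k^*}|$ solutions in $[-U,U)$. Since $v_j$ is uniform and independent of the earlier choices, these $d+1$ inputs are uniform on $[-U,U)$, mutually independent, and independent of the other inputs.

Accept with probability $\prod_{j=0}^d\big(\vartheta(u_{k^*-j})/\vartheta_{\max}\big)$, and otherwise start again. The accepted inputs are i.i.d. with density $\vartheta$. The mean number of trials is $(2U\vartheta_{\max})^{d+1}=e^{O(d)}$.

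By (19), $v$ is a function of $u$. Given $v$, the variable $Z$ is independent of $u$ and of acceptance. As the $\omega_j$ are integers, (19) gives $\omega\cdot v\equiv\Omega\sum_kc_kx_k \pmod 1$. Thus $Z'=Ze(-\Omega x\sum_kc_k)$ satisfies (18).

*3) Splitting the record into clusters.* Let $\varphi$ be the standard normal density conditioned on $[-n,n]$. For $|y|\le n$ write
$$H(t,y)=e^{ty-t^2/2}-\int e^{ty'-t^2/2}\varphi(y')\,dy'=\sum_{r\ge1}t^rH_r(y).$$
Cauchy's estimate on $|t|=1/n$ gives $|H_r(y)|\le6n^r$. For $|t|\le A$ we therefore have $|H|\le12An$. Also $\int H(t,y)\varphi(y)\,dy=0$. So $(1+H(t,\cdot))\varphi$ is a probability density. By the Gaussian tail bound, it is within $Ce^{-n^2/4}$ of $\mathcal N(t,1)$ in total variation.

Since $N\le2^n$, it suffices to generate outputs that, given the inputs, are independent with densities $(1+H(\mu_\varsigma(x_k),\cdot))\varphi$. Put $p=1/(8d)$ and write
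$$(1+H)\varphi=(1-p)\varphi+p\,(1+H/p)\varphi .$$
Both components are probability densities for large $n$.

Mark each time $1\le k\le N$ independently with probability $p$. At unmarked times, draw the output from $\varphi$. Split the marked times into *clusters* at every gap greater than $d$. The probability that some cluster has more than $n$ elements is at most $N(pd)^n\le4^{-n}$. In that event, output a fixed record.

Different clusters have disjoint input intervals. Draw the inputs outside these intervals from $\vartheta$. It remains to generate, independently for each cluster $\mathcal C$, its inputs and marked outputs with density
$$\Gamma(u,y)=\prod_{k\in\mathcal C}\big(1+H(\mu_\varsigma(x_k),y_k)/p\big) \tag{20}$$
relative to independent $\vartheta$-inputs and $\varphi$-outputs.

*4) Sampling a cluster.* For a nonzero vector $\mathbf r=(r_k)_{k\in\mathcal C}$ of nonnegative integers, put
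$$\pi_{\mathbf r}=\prod_{k:r_k>0}\frac{6(An)^{r_k}}p,\qquad g_{\mathbf r}(y)=\prod_{k:r_k>0}\frac{H_{r_k}(y_k)}{6n^{r_k}}\in[-1,1].$$
For large $n$,
$$\Pi:=\sum_{\mathbf r\ne0}\pi_{\mathbf r}\le(1+12An/p)^n-1\le1/8 .$$
With $|\mathbf r|=\sum r_k$, expanding (20) gives the absolutely convergent series
$$\Gamma=1+\sum_{\mathbf r\ne0}\pi_{\mathbf r}\,\varsigma^{|\mathbf r|}g_{\mathbf r}(y)\prod_{k\in\mathcal C}\cos^{r_k}\big(2\pi\Omega(x_k-x)\big). \tag{21}$$

Repeat the following trial until it is accepted. Draw $\mathbf r$ with probability $\pi_{\mathbf r}/\Pi$. Let each $c_k$ be a sum of $r_k$ independent uniform signs. Generate $(u,Z')$ by part 2, and draw the $y_k$ independently from $\varphi$. Accept $(u,y)$ with probability
$$\tfrac12\big(1+\Pi\,\varsigma^{|\mathbf r|}g_{\mathbf r}(y)\operatorname{Re}Z'\big)\in[\tfrac14,\tfrac34].$$

Before acceptance, $(u,y)$ has the product law and is independent of $(\mathbf r,c)$. Moreover, $E[e(c_kt)\mid r_k]=\cos^{r_k}(2\pi t)$. With the LWE oracle, (18) and (21) show that the acceptance probability given $(u,y)$ is exactly $\Gamma(u,y)/2$. The accepted cluster therefore has density (20), which proves (i).

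With the uniform oracle, only $c=0$ contributes to the conditional mean of the term containing $Z'$. This event forces every $r_k$ to be even, so $\varsigma^{|\mathbf r|}=1$. The accepted law does not depend on $\varsigma$, which proves (ii).

*5) Cost and precision.* The vector $\mathbf r$ has independent coordinates with geometric tails, conditioned on not all being zero. Thus the whole construction takes $N\exp(O(\sqrt{n\log n}))$ operations on average. Stopping after $n$ times this bound changes the law by at most $1/n$.

Every random decision compares a computed number with a fresh uniform variable, and every proposed input or output has a bounded density. Hence a comparison, a rounding, or an evaluation of $\vartheta$ falls within $\delta$ of a discontinuity with probability at most $C2^{N^\alpha}\delta$. A divisor $V^+$ is below $\delta$ with probability at most $\delta$, because its argument has density $V^+$. Outside a negligible event all $r_k\le n^2$, and then solving (19) amplifies errors by at most $2^{n^{O(1)}}$. Working with $N^{O(1)}$ digits therefore changes the law of the rounded record by $o(1)$. ∎

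### D. Proof of Theorem 3

Suppose that, at length $N$, an estimate has MSE at most $(\sigma A)^2/4$ on the systems in Theorem 2(i). Choose $\varsigma$ uniformly, generate a record, and run the estimate. Answer "LWE" if $\varsigma\hat\mu_N(x)>0$.

With the LWE oracle, $\mu_\varsigma(x)=\varsigma\sigma A$. By Markov's inequality, this answer has probability at least $3/4-o(1)$. With the uniform oracle, it has probability at most $1/2+o(1)$ by Theorem 2(ii). The advantage exceeds $1/5$ for large $n$.

For (a), recall that $\log(1/A)=O(\sqrt{n\log n})$. The required accuracy is reached at some $N=\exp(\Theta(\sqrt{n\log n}))$, and the total time is $\exp(O(\sqrt{n\log n}))$.

For (b), the total time is at most $N^{\alpha'}\exp(O(\sqrt{n\log n}))$, where $\alpha'\ge1$ depends on $\alpha$. Take $N=\lfloor2^{\min(1,\kappa)n/(2\alpha')}\rfloor$. The time is then below $2^{\kappa n}$ for large $n$, and $\Lambda_N=\Theta(\sqrt{n\log n})$. Choose $C_1$ so that
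$$e^{-C_1\Lambda_N}\le\min\{(\sigma A)^2/4,\ 2\sigma A\}.$$
If (10) failed for all large $N$, the procedure would contradict H). ∎

### E. Proof of Theorem 4

*Lower bound.* We use the classical fact that a linear estimate must also work on averages of regression functions [8]. Fix any density satisfying A1), and take white $\mathcal N(0,\sigma^2)$ noise. For a large integer $\Omega$, let
$$A=\frac{L}{2\pi\Omega},\qquad\mu(t)=A\cos(2\pi\Omega(t-x)),\qquad d=\lfloor\gamma^{-1}\log\Omega\rfloor.$$
Consider all filters with $\lambda_0=1$, with $\Omega\lambda_j\in\mathbb Z\cap[0,\Omega\zeta\eta^j]$ for $1\le j\le d$, and with $\lambda_j=0$ for $j>d$. Their number $P$ satisfies
$$\log P\ge\frac{\log^2\Omega}{2\gamma}-C\log\Omega .$$

Let $Am_k$ be the average of $\mu(x_k)$ over these filters. The inputs modulo one have density at most $C$. Orthogonality of characters on the torus gives $Em_k^2\le C^{d+1}/P$. We can therefore choose $\Omega$ with $\log\Omega=\sqrt{2\gamma\log N}+O(1)$ so that $\sum_kEm_k^2\le1$.

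Suppose the MSE is at most $A^2/4$ for all these filters. Then $\sigma^2E\sum G_k^2\le A^2/4$, and $E\hat\mu_N(x)\ge A/2$ for each filter. Averaging over the filters and applying the Cauchy–Schwarz inequality gives
$$A/2\le A\,E\sum_kG_km_k\le A^2/(2\sigma).$$
This is false for large $N$. Since $A^2\ge c\exp(-\sqrt{8\gamma\log N})$, the lower bound follows.

*Upper bound.* Rule (11) implies $|x_k-x|\le Ch$. Requiring each of its summands to be at most $h/(S'+1)$ shows that the selection probability satisfies
$$p\ge\prod_{j=0}^{S'}\frac{ch\eta^{-j}}{S'+1}=\exp\Big(-(1+o(1))\frac{\log^2(1/h)}{2\gamma}\Big)\ge N^{-1+\epsilon}.$$
The selection indicators are $S'$-dependent. By Chebyshev's inequality, their sum $N_0$ is at least $Np/3$ except with probability $CS'/(Np)$.

The indicators are also independent of the noise. Given the inputs, the selected noise average has second moment at most $\sigma^2/N_0$ when $N_0>0$, by A4). When $N_0=0$, the estimate is zero and the error is at most $L$. The MSE is therefore at most $Ch^2+CS'/(Np)=O(h^2)$. ∎
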